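\documentclass[aps,pra,onecolumn,eqsecnum,nofootinbib]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}[thm]{\bf Lemma}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\la}{\lambda}
\newcommand{\ml}{\mathcal{M}(\lambda)}
\newcommand{\dl}{\mathcal{D}(\lambda)}
\newcommand{\Pe}{\mathcal{P}_N}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{A short proof of the fast rate for estimating a unitary operation in SU(d)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kahn showed that an explicit estimator of $U\in SU(d)$, using $N$ entangled
particles and no ancilla, has risk $C/N^2+O(N^{-3})$, and that no strategy has
a better rate. We give a short self-contained proof. The generating function
of the sums that make up the risk is a product of $d$ elementary rational
functions. Its pole at $1$ gives at once the rate, the remainder and the
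constant $C=(d^2-1)(3d-1)(3d-2)/6$. The lower bound comes from comparing two
nearby unitaries.
\end{abstract}
\maketitle

\section{Introduction}

How much work does it take to see that an unknown $U\in SU(d)$, applied to $N$
particles, can be estimated with infidelity of order $1/N^2$, and no better?

A strategy consists of an input state and a measurement. The form of the best
ones was found in \cite{Acin,CDS}, up to one free coefficient for each
irreducible representation in $U^{\otimes N}$. For $SU(2)$, suitable
coefficients give the rate $1/N^2$, even without an ancilla
\cite{Bagan,CDPS,Hayashi}.

The general case is due to Kahn \cite{Kahn}. His coefficient for a Young
diagram is the product of the differences between consecutive rows. He expands
the risk into several sums over diagrams, estimates each of them, and passes to
Riemann sums, so that the constant $C$ appears as a ratio of integrals over a
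simplex. For the lower bound he combines the optimality theorem of \cite{CDS},
the Van Trees and Braunstein--Caves inequalities, and a bound on the quantum
Fisher information. The closest work to ours is that of Yoshida, Yoshida and
Murao \cite{YYM}, who rederived Kahn's integrals and evaluated them by
recursion. The closed form of $C$ is theirs.

Other routes to the rate are known. Christandl \emph{et al.} \cite{Christandl}
treat coefficients sampled from a smooth function, by Taylor expansion and
Riemann sums. They work with port-based teleportation, which is equivalent to
our problem \cite{YKSQM}. Yang, Renner and Chiribella \cite{YRC} use a product
of sines on a box of diagrams, and reach the rate with a different estimator
and a larger constant. The best possible constant is of order $d^4$
\cite{YRC,HKOT,YKSQM}, and the analogous problem for the diamond distance is
solved in \cite{HKOT,HLY,SH}.

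\medskip

In this article we prove the whole of Kahn's theorem, for his own estimator.
The idea is to treat all $N$ together. The row differences of a diagram are
tied to each other only by the number of boxes, so in a generating function
they become independent. As in \cite{YRC}, a product form then reduces the
problem to one variable, but we do not have to cut the set of diagrams down to
a box. One geometric series, differentiated twice, is all we need to sum.
There are no boundary terms to estimate and no Riemann sums.

As far as we know, this computation (Lemma \ref{overlap}) is new. The rest is
standard, and we prove it in order to be self-contained. The estimator and the
formula for its risk come from \cite{Acin,CDS,Kahn}. The lower bound is Le
Cam's two-point method \cite{LeCam} with the hybrid argument of \cite{BBBV}.
Reading asymptotics from partial fractions is the classical way to count
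partitions with bounded parts \cite[Ch.~IV]{FS}.

Section \ref{setting} defines the risks and the estimators. Section \ref{lower}
proves the lower bound. Section \ref{risk} writes the risk in terms of overlaps
between the coefficients and their translates, and section \ref{choice}
computes these overlaps. We add them up in section \ref{final}, which contains
the final statement, Theorem \ref{main}.

\section{Setting of the problem}
\label{setting}

Fix $d\geq2$. Constants in $O(\cdot)$ may depend on $d$. A strategy prepares a
state on $(\mathbb{C}^d)^{\otimes N}\otimes\mathcal{K}$, where $\mathcal K$ is
an arbitrary ancilla, applies $U^{\otimes N}\otimes{\bf 1}$, and performs a
measurement (POVM) with outcome $\hat U\in SU(d)$. The cost and the risk at $U$
are
\[
\Delta(U,\hat U)=1-\frac{|\Tr(U^{-1}\hat U)|^2}{d^2},
\qquad
r(U)=\mathbb{E}_U[\Delta(U,\hat U)].
\]
With $\mu$ the Haar probability measure, the Bayes risk is
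$R_B=\int r\,\dd\mu$ and the global pointwise risk is $R_P=\sup_U r(U)$.

We use three textbook facts \cite{FH}. Here $\la=(\la_1,\dots,\la_d)$ is a Young
diagram with at most $d$ rows and $|\la|=\sum_i\la_i$ boxes, $U^\la$ is the
corresponding irreducible unitary representation, $\dl$ its dimension and
$\chi_\la$ its character.
\begin{enumerate}
\item[(a)] \emph{Schur--Weyl decomposition and hook formulas.} We have
$U^{\otimes N}\cong\bigoplus_{|\la|=N}U^\la\otimes{\bf 1}_{\mathbb{C}^{\ml}}$.
If $h_\la$ is the product of the hook lengths, then $\ml=N!/h_\la$ and
$\dl=\prod_{(i,j)\in\la}(d+j-i)/h_\la$, where $(i,j)$ is the box in row $i$ and
column $j$.
\item[(b)] \emph{Schur orthogonality.} For diagrams of a given size, the
functions $U\mapsto\sqrt{\dl}\,U^\la_{ab}$ are orthonormal in $L^2(\mu)$. In
particular, so are the $\chi_\la$.
\item[(c)] \emph{Pieri rule.} We have
$\chi_\la(U)\Tr U=\sum_i\chi_{\la+e_i}(U)$, where $e_i$ is the $i$-th basis
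vector and the sum is over the $i$ for which $\la+e_i$ is a diagram.
\end{enumerate}

Our estimators involve only the set $\Pe$ of diagrams with $N$ boxes and
$\la_1>\dots>\la_d>0$, which is nonempty for $N\geq d(d+1)/2$. These diagrams
satisfy $\dl\leq\ml$. Indeed, by (a) we have to check that
$\prod(d+j-i)\leq N!$. The first column contributes $d!$. Number the other
boxes $d+1,\dots,N$, column by column from the left. A box in column $j$ gets a
number at least $d+j-1\geq d+j-i$, and the claim follows.

Hence, with no ancilla, $(\mathbb{C}^d)^{\otimes N}$ contains the invariant
subspace
$\mathcal{L}=\bigoplus_{\la\in\Pe}\mathbb{C}^{\dl}\otimes\mathbb{C}^{\dl}$. We
view each summand as the space of $\dl\times\dl$ matrices, with inner product
$\Tr(A^*B)$, on which $U^{\otimes N}$ acts by $A\mapsto U^\la A$. Let
$c:\mathbb{Z}^d\to\mathbb{R}$ vanish outside $\Pe$ and satisfy
$\sum_\la c(\la)^2=1$. Put
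\begin{equation}
\label{state}
|\Psi\rangle=\bigoplus_{\la\in\Pe}\frac{c(\la)}{\sqrt{\dl}}\,{\bf 1},
\qquad
|\eta_V\rangle=\bigoplus_{\la\in\Pe}\sqrt{\dl}\,V^\la .
\end{equation}
Then $|\Psi\rangle$ is a unit vector, and by (b) the integral
$\int|\eta_V\rangle\langle\eta_V|\,\dd\mu(V)$ is the identity of $\mathcal L$.
The estimator with coefficients $c$ has input state $|\Psi\rangle$ and POVM
$|\eta_V\rangle\langle\eta_V|\,\dd\mu(V)$, with outcome $\hat U=V$. The output
state stays in $\mathcal L$, so the POVM may be completed in any way on
$\mathcal L^\perp$.

\section{Why no strategy beats the rate $1/N^2$}
\label{lower}

Two unitaries at distance $1/(2N)$ cannot be told apart reliably, and no
estimate can be very close to both.

\begin{lem}
\label{twopoint}
For every $N\geq1$ and every strategy, $R_P\geq R_B\geq 1/(64\,dN^2)$.
\end{lem}

\begin{proof}
Enlarging the ancilla, we may take the input state pure. Let $\psi_U$ be the
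output vector and $P_U$ the law of $\hat U$. Recall that the trace distance
$\sqrt{1-|\langle a|b\rangle|^2}$ between two pure states is at most
$\|a-b\|$, and bounds the difference between the probabilities they give to any
event. Note also that $\sqrt\Delta$ obeys the triangle inequality, since
$\sqrt{\Delta(U,U')}$ is the trace distance between the Hilbert--Schmidt unit
vectors $U/\sqrt d$ and $U'/\sqrt d$.

Let $V=\mathrm{diag}(e^{i\theta},e^{-i\theta},1,\dots,1)$ with
$|e^{i\theta}-1|=\epsilon=1/(2N)$. Then $\Tr V=d-\epsilon^2$, so
$\delta=\Delta(U,UV)$ does not depend on $U$ and is at least $\epsilon^2/d$.
Changing one tensor factor at a time gives
$\|\psi_{UV}-\psi_U\|\leq N\epsilon=1/2$. On the event
$E=\{\Delta(U,\hat U)<\delta/4\}$, the triangle inequality gives
$\Delta(UV,\hat U)\geq\delta/4$. Therefore
\[
r(U)+r(UV)\geq\frac\delta4\bigl[1-P_U(E)+P_{UV}(E)\bigr]\geq\frac\delta8 .
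\]
Integrating over $U$ yields $2R_B\geq\delta/8\geq1/(32\,dN^2)$.
\end{proof}

\section{A formula for the risk}
\label{risk}

Consider the estimator \eqref{state}, and set $f=\sum_\la c(\la)\chi_\la$. Since
$\langle\eta_V|U^{\otimes N}|\Psi\rangle=f(V^{-1}U)$, the variable
$W=\hat U^{-1}U$ has density $|f|^2$ whatever $U$ is. So $r(U)$ is the constant
$1-d^{-2}\int|f(W)\Tr W|^2\,\dd\mu(W)$.

For $\la\in\Pe$ all the $\la+e_i$ are diagrams, so (c) gives
$f(W)\Tr W=\sum_{i=1}^d\sum_{\la\in\Pe}c(\la)\chi_{\la+e_i}(W)$. By (b), the
terms $(i,\la)$ and $(j,\nu)$ are orthogonal unless $\nu=\la+e_i-e_j$. Thus
\begin{equation}
\label{formula}
R_B=R_P=\frac1{d^2}\sum_{i,j=1}^d
\Bigl(1-\sum_\la c(\la)\,c(\la+e_i-e_j)\Bigr).
\end{equation}

\section{Kahn's coefficients and computation of their overlaps}
\label{choice}

Write $p_k=\la_k-\la_{k+1}$, with $\la_{d+1}=0$. The map $\la\mapsto p$ is a
linear bijection of $\mathbb{Z}^d$, and $|\la|=\sum_k kp_k$. With the notation
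$n_+=\max(n,0)$, Kahn's coefficients are
\begin{equation}
\label{weight}
c(\la)=\mathcal{N}\prod_{k=1}^d(p_k)_+\qquad\text{for }|\la|=N,
\end{equation}
where $\mathcal N$ is the normalization constant. They vanish outside $\Pe$, as
required.

Moving a box translates $p$ by a vector $s\in\mathbb{Z}^d$ with
$\sum_k ks_k=0$. The corresponding overlap in \eqref{formula} is
$A_s(N)/A_0(N)$, where
\[
A_s(N)=\sum_{p\,:\,\sum_k kp_k=N}\ \prod_{k=1}^d(p_k)_+(p_k+s_k)_+ .
\]

To evaluate it we use partial fractions in the following form. Let $F$ be a
rational function whose poles are roots of unity, and let $\ell\geq2$. Suppose
that $F(z)=b(1-z)^{-\ell}+O((1-z)^{1-\ell})$ as $z\uparrow1$, and that all
poles other than $1$ have order less than $\ell$. Then the coefficient of $z^N$
in $F$ is
\begin{equation}
\label{partial}
\frac{b\,N^{\ell-1}}{(\ell-1)!}+O(N^{\ell-2}).
\end{equation}
Indeed, $F(z)-b(1-z)^{-\ell}$ is a polynomial plus a linear combination of terms
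$(1-\zeta z)^{-m}$ with $|\zeta|=1$ and $1\leq m<\ell$, and the coefficient of
$z^N$ in $(1-\zeta z)^{-m}$ is $\zeta^N\binom{N+m-1}{m-1}$.

\begin{lem}
\label{overlap}
Fix $s\in\mathbb{Z}^d$ with $\sum_k ks_k=0$, and let
$\kappa(s)=\sum_k k^2s_k^2$. Then
\[
1-\frac{A_s(N)}{A_0(N)}=\frac{(3d-1)(3d-2)}{8N^2}\,\kappa(s)+O(N^{-3}).
\]
\end{lem}

\begin{proof}
Summing over $N$ removes the constraint on $p$. For $|z|<1$,
\[
F_s(z)=\sum_N A_s(N)z^N=\prod_{k=1}^d g_{s_k}(z^k),
\qquad\text{where}\quad
g_m(q)=\sum_{n\in\mathbb{Z}}n_+(n+m)_+\,q^n .
\]
For $m\geq0$, the series for $\sum n^2q^n$ and $\sum nq^n$ and a shift of the
index give
\begin{equation}
\label{gm}
g_m(q)=\frac{q(1+q)}{(1-q)^3}\Bigl(1+m\,\frac{1-q}{1+q}\Bigr),
\qquad
g_{-m}(q)=q^m g_m(q).
\end{equation}
So every $g_m$ is a polynomial divided by $(1-q)^3$, and the poles of $F_s$ are
roots of unity. The factor with $k=1$ is regular away from $z=1$. Hence
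\emph{all poles of $F_s$ other than $1$ have order at most $3d-3$}.

We turn to the pole at $1$. With $q=e^{-2x}$, the two ratios $g_m/g_0$ and
$g_{-m}/g_0$ in \eqref{gm} are $1+m\tanh x$ and $e^{-2mx}(1+m\tanh x)$. Thus,
for $m$ of either sign,
\[
\log\frac{g_m(e^{-2x})}{g_0(e^{-2x})}=mx-\frac{m^2x^2}{2}+O(x^3).
\]
Put $z=e^{-2t}$, take $m=s_k$ and $x=kt$, and sum over $k$. The linear terms
cancel because $\sum_k ks_k=0$. Since $t=(1-z)/2+O((1-z)^2)$, we get
\[
1-\frac{F_s(z)}{F_0(z)}=\frac{\kappa(s)}8(1-z)^2+O((1-z)^3).
\]
Moreover $F_0(z)=a(1-z)^{-3d}(1+O(1-z))$, with $a=2^d/(d!)^3$. We may therefore
apply \eqref{partial} to $F_0$ with $\ell=3d$, and to $F_0-F_s$ with
$\ell=3d-2$:
\[
A_0(N)=\frac{a\,N^{3d-1}}{(3d-1)!}+O(N^{3d-2}),
\qquad
A_0(N)-A_s(N)=\frac{\kappa(s)}8\,\frac{a\,N^{3d-3}}{(3d-3)!}+O(N^{3d-4}).
\]
Dividing the second estimate by the first ends the proof.
\end{proof}

Formula \eqref{formula} averages $d^2$ such terms, so the rate $1/N^2$ is
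already established.

\section{Value of the constant and final result}
\label{final}

Adding $e_i$ to $\la$ increases $p_k$ by
$\sigma_k(i)=\delta_{i,k}-\delta_{i,k+1}$. The term $(i,j)$ of \eqref{formula}
thus corresponds to the translation $s^{ij}_k=\sigma_k(i)-\sigma_k(j)$, and
\[
\sum_{i,j=1}^d(s_k^{ij})^2
=2d\sum_{i=1}^d\sigma_k(i)^2-2\Bigl(\sum_{i=1}^d\sigma_k(i)\Bigr)^2
=\begin{cases}4d&\text{if }k<d,\\ 2d-2&\text{if }k=d.\end{cases}
\]
It follows that
\[
\frac1{d^2}\sum_{i,j=1}^d\kappa(s^{ij})
=\frac4d\sum_{k=1}^{d-1}k^2+2d-2=\frac43(d^2-1).
\]
Together with \eqref{formula} and Lemmas \ref{overlap} and \ref{twopoint}, this
proves Kahn's theorem, with the constant in the form given in \cite{YYM}.

\begin{thm}
\label{main}
Let $d\geq2$. The estimator with coefficients \eqref{weight}, defined for
$N\geq d(d+1)/2$, uses no ancilla and has risk
\[
R_B=R_P=\mathbb{E}_{\bf 1}[\Delta({\bf 1},\hat U)]=\frac{C}{N^2}+O(N^{-3}),
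\qquad
C=\frac{(d^2-1)(3d-1)(3d-2)}6 .
\]
Every strategy, with or without an ancilla, has $R_P\geq R_B\geq1/(64\,dN^2)$.
The estimator is therefore asymptotically optimal up to a constant factor, for
the Bayes risk and for the pointwise risk.
\end{thm}

For $d=2,3,4$ we find $C=10$, $224/3$ and $275$, which agree with the numerical
values in \cite{Kahn}.

\emph{Remark:} Kahn states the constant as
\[
\frac{2d\bigl(\sum_{i=1}^dI_{ii}-\sum_{i=2}^dI_{i,i-1}\bigr)-(d+1)I_{dd}}{d^2},
\qquad
I_{ij}=\frac{\int_{\mathcal S}(x_ix_j)^{-1}\prod_kx_k^2\,\dd x}
{\int_{\mathcal S}\prod_kx_k^2\,\dd x},
\]
where $\mathcal S=\{x\in\mathbb{R}_+^d:\sum_k kx_k=1\}$.\footnote{The arXiv text
of \cite{Kahn} has $d-k+1$ in place of $k$ in the equation of $\mathcal S$. This
is a misprint, since $|\la|=\sum_k kp_k$. The numerical values there, and the
formula in \cite{YYM}, correspond to the simplex written here.}
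Our proof does not use these integrals, but the two expressions are easily
matched. By Dirichlet's formula, $\int_{\mathcal S}\prod_kx_k^{a_k}\dd x$ is
proportional to $\prod_k(a_k!\,k^{-a_k})/(d-1+\sum_ka_k)!$. So
$I_{ij}=K\,ij\,(1+\delta_{i,j})/4$ with $K=(3d-1)(3d-2)$, and Kahn's fraction
equals
\[
\frac{K}{2d}\sum_{i=1}^di(i+1)-\frac{K(d+1)}2=\frac{K(d^2-1)}6=C .
\]

\section{Conclusion}

We have recovered the risk of Kahn's estimator, with its constant and its
remainder, from one rational generating function. The factor $1/N^2$ appears
because $F_0$ and $F_s$ agree to first order at their dominant pole, and the
boundary of the set of diagrams is accounted for exactly by \eqref{gm}. The
optimality of the rate needed only two nearby unitaries.

As in \cite{Kahn}, optimality is meant for fixed $d$. Lemma \ref{twopoint} does
not give the sharp dependence on $d$, for which we refer to \cite{HKOT,YKSQM},
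and $C$ is not the smallest possible constant \cite{YYM}.

\begin{thebibliography}{99}

\bibitem{Acin} A. Ac\'{\i}n, E. Jan\'e and G. Vidal, Phys. Rev. A {\bf 64},
050302(R) (2001).

\bibitem{CDS} G. Chiribella, G. M. D'Ariano and M. F. Sacchi, Phys. Rev. A
{\bf 72}, 042338 (2005).

\bibitem{Bagan} E. Bagan, M. Baig and R. Mu\~noz-Tapia, Phys. Rev. A {\bf 70},
030301(R) (2004).

\bibitem{CDPS} G. Chiribella, G. M. D'Ariano, P. Perinotti and M. F. Sacchi,
Phys. Rev. Lett. {\bf 93}, 180503 (2004).

\bibitem{Hayashi} M. Hayashi, Phys. Lett. A {\bf 354}, 183 (2006).

\bibitem{Kahn} J. Kahn, \emph{Fast rate estimation of a unitary operation in
SU(d)}, Phys. Rev. A {\bf 75}, 022326 (2007), arXiv:quant-ph/0603115.

\bibitem{YYM} S. Yoshida, H. Yoshida and M. Murao, \emph{Asymptotically optimal
unitary estimation in SU(3) by the analysis of graph Laplacian},
arXiv:2509.20608 (2025).

\bibitem{Christandl} M. Christandl, F. Leditzky, C. Majenz, G. Smith,
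F. Speelman and M. Walter, \emph{Asymptotic performance of port-based
teleportation}, Commun. Math. Phys. {\bf 381}, 379 (2021).

\bibitem{YKSQM} S. Yoshida, Y. Koizumi, M. Studzi\'nski, M. T. Quintino and
M. Murao, \emph{One-to-one correspondence between deterministic port-based
teleportation and unitary estimation}, arXiv:2408.11902 (2024).

\bibitem{YRC} Y. Yang, R. Renner and G. Chiribella, \emph{Optimal universal
programming of unitary gates}, Phys. Rev. Lett. {\bf 125}, 210501 (2020).

\bibitem{HKOT} J. Haah, R. Kothari, R. O'Donnell and E. Tang,
\emph{Query-optimal estimation of unitary channels in diamond distance},
Proc. FOCS (2023).

\bibitem{HLY} E. He, Z. Li and Y. Yang, \emph{Query-optimal unitary channel
tomography in diamond distance with parallel access}, arXiv:2609.38145 (2026).

\bibitem{SH} A. Schmidhuber and A. W. Harrow, \emph{Quantum Fourier transforms
over unitary groups}, arXiv:2612.37677 (2026).

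\bibitem{LeCam} L. Le Cam, Ann. Statist. {\bf 1}, 38 (1973).

\bibitem{BBBV} C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani,
SIAM J. Comput. {\bf 26}, 1510 (1997).

\bibitem{FS} P. Flajolet and R. Sedgewick, \emph{Analytic Combinatorics}
(Cambridge University Press, 2009).

\bibitem{FH} W. Fulton and J. Harris, \emph{Representation Theory: A First
Course} (Springer, 1991).

\end{thebibliography}

\end{document}
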